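# A direct proof of the BMI conditions for periodically time-varying memory static output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the stabilization of discrete-time LTI systems by a periodically time-varying memory static output feedback controller (PTVMSOFC). Lee, Joo, and Tak built a bilinear matrix inequality (BMI) from a given memory state-feedback gain. They showed that it is feasible exactly when that gain shares a Lyapunov matrix with some PTVMSOFC of the same period. Their argument rests on Finsler's lemma and the elimination lemma. We give a short proof that uses neither: the multiplier is written in closed form and checked by completing a square. Their BMI condition with an unstructured multiplier follows from a difference of squares. A small example illustrates the construction.

## 1 Introduction

Static output feedback (SOF) design leads to BMIs, whereas state-feedback (SF) design reduces to linear matrix inequalities (LMIs). It is therefore natural to compute an SF gain first and let it guide the search for an SOF gain (Peaucelle & Arzelier, 2001; Mehdi, Boukas, & Bachelier, 2004). Lee, Joo, and Tak (2014) carried this idea over to the periodic memory controllers of Ebihara, Peaucelle, and Arzelier (2011). Their Theorem 1 characterizes stabilizability by a BMI with a free multiplier. Their main result, Theorem 2, determines when the multiplier can be built from a given SF gain.

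In both proofs the decisive step is the existence of the multiplier. It is delegated to Finsler's lemma in the first and to the elimination lemma in the second (Boyd, El Ghaoui, Feron, & Balakrishnan, 1994). There are several routes to the latter:

- A basis adapted to two null spaces and their intersection, followed by Schur complements (Gahinet & Apkarian, 1994; for non-strict inequalities, see Meijer et al., 2024);
- Finsler's lemma, followed by a weighted projection and a completion of squares (Iwasaki & Skelton, 1994);
- Under an inertia hypothesis, the dualization lemma combined with coordinate changes and Schur complements (Helmersson, 1999; Holicki & Scherer, 2021);
- Convex separation, through theorems of alternatives such as those of Balakrishnan and Vandenberghe (2003).

We avoid these routes by using a feature of the control problem: the increment of a Lyapunov function over one period is nonnegative when the period starts from the zero state. This leads to the multiplier

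$$\mathcal V=-(\mathcal C S^{-1}\mathcal H^T)^{-1},$$

where $\mathcal H$ and $\mathcal C$ describe the SF and SOF loops, and $S$ is the matrix of the increment of a common Lyapunov function plus a small multiple of the identity. Both theorems are proved for all dimensions and periods, with no rank assumption on the plant. Beyond elementary linear algebra, only Lyapunov's stability theorem is quoted.

The two equivalences are due to Lee et al. (2014), and two of our ingredients are also known. Implication (10) below is a form of the dualization lemma (see Holicki & Scherer, 2021, Appendix A), which we prove directly. Completing a square to handle a slack variable is familiar from de Oliveira, Bernussou, and Geromel (1999). The contribution is the formula for $\mathcal V$ together with its one-line verification (12), which we have not seen elsewhere.

## 2 Preliminaries

### 2.1 Notation

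We write $\mathbb S_+^n$: real symmetric positive definite $n\times n$ matrices; $\mathrm{He}\{X\}:=X+X^T$; $\rho(X)$, $\ker X$, and $\operatorname{im}X$: spectral radius, null space, and range of $X$; $\otimes$: Kronecker product; $\mathbf e_{(N,i)}$: $i$-th unit vector of $\mathbb R^N$; $\mathcal L_N:=[\,\mathbf I_N\ \ \mathbf 0\,]$ and $\mathcal R_N:=[\,\mathbf 0\ \ \mathbf I_N\,]$, both of size $N\times(N+1)$; $\lceil k\rceil_N$: $k$ modulo $N$.

For $\Phi\in\mathbb R^{n\times n}$, let

$$\mathcal P(\Phi):=\{P\in\mathbb S^n_+:\ \Phi^TP\Phi-P\prec0\}.$$

Lyapunov's theorem states that $\mathcal P(\Phi)\neq\emptyset$ if and only if $\rho(\Phi)<1$.

### 2.2 Problem formulation

The plant is

$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\tag{1}$$

with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and $y(k)\in\mathbb R^p$. For a period $N\ge1$, an $N$-PTVMSOFC is a control law

$$u(k)=\sum_{i=0}^{\lceil k\rceil_N}F_{\rm SOF}^{(\lceil k\rceil_N,\,i)}\,y(k-i).\tag{2}$$

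Its gain matrix $\mathcal F_{\rm SOF}\in\mathbb R^{Nm\times Np}$ has $(i,j)$ block $F_{\rm SOF}^{(i,\,i-j)}$ for $0\le j\le i\le N-1$, and zero blocks above the diagonal. An SF gain matrix $\mathcal F_{\rm SF}\in\mathbb R^{Nm\times Nn}$ is defined likewise, with $x$ in place of $y$. Throughout, *gain* means a block lower triangular matrix of one of these two kinds. The SOF gain $\mathcal F_{\rm SOF}$ produces the same closed loop as the SF gain $\mathcal F_{\rm SOF}(\mathbf I_N\otimes C)$.

Put $r:=(N-1)n+Nm$. The BMIs of Lee et al. (2014) are formed from

$$\Pi_N:=\begin{bmatrix}\mathbf e_{(N,1)}^T\otimes \mathbf I_n&\mathbf 0\\ \mathbf I_N\otimes A&\mathbf I_N\otimes B\end{bmatrix},$$

$$\mathcal X_N(P,1):=\big(\mathbf e_{(N+1,N+1)}\mathbf e_{(N+1,N+1)}^T-\mathbf e_{(N+1,1)}\mathbf e_{(N+1,1)}^T\big)\otimes P,$$

$$\mathcal H(\mathcal F):=\begin{bmatrix}\mathcal F&-\mathbf I_{Nm}\\ \mathcal L_{N-1}\otimes A-\mathcal R_{N-1}\otimes \mathbf I_n&\mathcal L_{N-1}\otimes B\end{bmatrix}\in\mathbb R^{r\times(n+r)},$$

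where the second block row of $\mathcal H(\mathcal F)$ is absent if $N=1$. We abbreviate

$$Q:=\Pi_N^T\mathcal X_N(P,1)\Pi_N,\qquad \mathcal H:=\mathcal H(\mathcal F_{\rm SF}),\qquad \mathcal C:=\mathcal H\big(\mathcal F_{\rm SOF}(\mathbf I_N\otimes C)\big).$$

The question is when $Q+\mathrm{He}\{M\mathcal C\}\prec0$ can be achieved with $P\succ0$, first for a free multiplier $M$ and then for $M=\mathcal H^T\mathcal V$.

## 3 Main result

### 3.1 Augmented system representation

Stack the states and inputs of one period into a column vector

$$z=(x_0,\dots,x_{N-1},u_0,\dots,u_{N-1})\in\mathbb R^{n+r}.$$

Define matrices $E$ and $D$ by $Ez:=x_0$ and $Dz:=Ax_{N-1}+Bu_{N-1}$. They are the first and last block rows of $\Pi_N$, so

$$Q=D^TPD-E^TPE.\tag{3}$$

For an SF gain $\mathcal F$ with blocks $\mathcal F_{ij}$, the equation $\mathcal H(\mathcal F)z=0$ reads

$$u_i=\sum_{j\le i}\mathcal F_{ij}x_j\quad(0\le i\le N-1),\qquad x_{i+1}=Ax_i+Bu_i\quad(0\le i\le N-2).\tag{4}$$

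This is the closed loop over one period.

### 3.2 LTI system representation

Let $\mathcal A_{\rm LTI}(\mathcal F)$ be the matrix that maps $x(0)$ to $x(N)$ under the SF gain $\mathcal F$. The controller clears its memory at each multiple of $N$. Hence $x(jN)=\mathcal A_{\rm LTI}(\mathcal F)^jx(0)$, and the states within a period are fixed linear functions of its first state. The closed loop is therefore asymptotically stable if and only if $\rho(\mathcal A_{\rm LTI}(\mathcal F))<1$. We write $\mathcal A_{\rm SF}$ and $\mathcal A_{\rm SOF}$ for this matrix in the SF and SOF loops.

**Lemma 1.** *Let $\mathcal F$ be an SF gain and $P\in\mathbb S^n_+$.*

*a) For each $\xi\in\mathbb R^n$ there is exactly one $z\in\ker\mathcal H(\mathcal F)$ with $Ez=\xi$, and it satisfies $Dz=\mathcal A_{\rm LTI}(\mathcal F)\xi$. In particular, $\mathcal H(\mathcal F)$ has full row rank.*

*b) $P\in\mathcal P(\mathcal A_{\rm LTI}(\mathcal F))$ if and only if $Q$ is negative definite on $\ker\mathcal H(\mathcal F)$.*

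**Proof.** Starting from $x_0=\xi$, equations (4) determine $u_0,x_1,u_1,\dots,u_{N-1}$ in turn, and $Dz$ is the next state. The null space thus has dimension $n$, so the rank is $r$. For this $z$, (3) gives

$$z^TQz=\xi^T\big(\mathcal A_{\rm LTI}(\mathcal F)^TP\mathcal A_{\rm LTI}(\mathcal F)-P\big)\xi,$$

which proves b). ∎

The lemma applies to both $\mathcal H$ and $\mathcal C$.

### 3.3 $N$-PTVMSOFC synthesis

The theorems are numbered as in Lee et al. (2014). Their proofs below are independent of each other.

**Theorem 1.** *An SOF gain $\mathcal F_{\rm SOF}$ makes the closed loop (1)–(2) asymptotically stable if and only if there are $P\in\mathbb S^n_+$ and $M\in\mathbb R^{(n+r)\times r}$ with*

$$Q+\mathrm{He}\{M\mathcal C\}\prec0.\tag{5}$$

**Proof.** If (5) holds, then $Q$ is negative definite on $\ker\mathcal C$. By Lemma 1, $P\in\mathcal P(\mathcal A_{\rm SOF})$, so the loop is stable.

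Conversely, let the loop be stable and take $P\in\mathcal P(\mathcal A_{\rm SOF})$. By Lemma 1, $D-\mathcal A_{\rm SOF}E$ vanishes on $\ker\mathcal C$, so it equals $\Gamma\mathcal C$ for some matrix $\Gamma$. Set

$$M:=-\tfrac12\big((D+\mathcal A_{\rm SOF}E)^TP\,\Gamma+\mathcal C^T\big).$$

Then (3) and the difference of squares give

$$Q+\mathrm{He}\{M\mathcal C\}=E^T(\mathcal A_{\rm SOF}^TP\mathcal A_{\rm SOF}-P)E-\mathcal C^T\mathcal C.\tag{6}$$

This is negative definite, because $Ez=0$ and $\mathcal Cz=0$ force $z=0$. ∎

Let $\mathcal S_{\rm SOF}^{(N)}$ be the union of the sets $\mathcal P(\mathcal A_{\rm SOF})$ over all stabilizing SOF gains of period $N$. By Lyapunov's theorem, it is also the union over all SOF gains of period $N$.

**Theorem 2.** *Let $\mathcal F_{\rm SF}$ be any SF gain. There are $P\in\mathbb S^n_+$, $\mathcal V\in\mathbb R^{r\times r}$, and an SOF gain $\mathcal F_{\rm SOF}$ with*

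$$Q+\mathrm{He}\{\mathcal H^T\mathcal V\mathcal C\}\prec0\tag{7}$$

*if and only if*

$$\mathcal P(\mathcal A_{\rm SF})\cap\mathcal S_{\rm SOF}^{(N)}\neq\emptyset.\tag{8}$$

*More precisely, for fixed $P\in\mathbb S_+^n$ and $\mathcal F_{\rm SOF}$, inequality (7) has a solution $\mathcal V$ if and only if*

$$P\in\mathcal P(\mathcal A_{\rm SF})\cap\mathcal P(\mathcal A_{\rm SOF}).\tag{9}$$

**Proof.** Condition (8) says that some pair $(P,\mathcal F_{\rm SOF})$ satisfies (9), so it suffices to prove the last assertion. By Lemma 1, (9) means that $Q$ is negative definite on $\ker\mathcal H$ and on $\ker\mathcal C$.

(Sufficiency) Choose $\varepsilon>0$ so small that $S:=Q+\varepsilon\mathbf I$ is still negative definite on these two subspaces. By (3), $S$ is positive definite on $\ker E$. We claim that

$$w\ne0,\quad Sw\in\operatorname{im}\mathcal C^T\quad\Longrightarrow\quad w^TSw>0.\tag{10}$$

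Indeed, take $t\in\ker\mathcal C$ with $Et=Ew$. Then $t^TSw=0$, so

$$w^TSw=(w-t)^TS(w-t)-t^TSt.$$

Since $w-t\in\ker E$ and $t\in\ker\mathcal C$, the right side is positive unless $w-t=t=0$. This proves (10).

By (10), $S$ is nonsingular. So is $\mathcal HS^{-1}\mathcal C^T$: for $a\neq0$, the vector $w=S^{-1}\mathcal C^Ta$ is nonzero by Lemma 1, so $w^TSw>0$ and hence $w\notin\ker\mathcal H$. We may therefore define

$$\boxed{\ \mathcal V:=-(\mathcal CS^{-1}\mathcal H^T)^{-1}.\ }\tag{11}$$

Given $z$, put $w:=-S^{-1}\mathcal C^T\mathcal V^T\mathcal Hz$. Then $\mathcal Hw=\mathcal Hz$, and

$$z^T\big(S+\mathrm{He}\{\mathcal H^T\mathcal V\mathcal C\}\big)z=z^TSz-2w^TSz=(z-w)^TS(z-w)-w^TSw.\tag{12}$$

Since $z-w\in\ker\mathcal H$ and $Sw\in\operatorname{im}\mathcal C^T$, the right side is negative unless $z-w=w=0$. As $Q\prec S$, inequality (7) follows.

(Necessity) The quadratic form of $\mathrm{He}\{\mathcal H^T\mathcal V\mathcal C\}$ vanishes on $\ker\mathcal H$ and on $\ker\mathcal C$. Hence (7) makes $Q$ negative definite on both. ∎

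**Remark 1.** Lee et al. (2014) state Theorem 2 for

$$\mathcal F_{\rm SF}=(\mathbf T_N\otimes\mathbf I_m)\hat{\mathcal J}\hat{\mathcal G}^{-1}(\mathbf T_N\otimes\mathbf I_n).$$

Here $\hat{\mathcal J}$ and $\hat{\mathcal G}$ are block upper triangular matrices obtained from an LMI of Ebihara et al. (2011), and $\mathbf T_N$ is the permutation matrix that reverses the order of coordinates. This $\mathcal F_{\rm SF}$ is block lower triangular, so their statement is covered in full, and the LMI plays no role in the proof. Their Corollary 1 says that, under (8), stabilizability is equivalent to feasibility of (7). It follows as well, because (8) implies both.

**Remark 2.** The choice of $\varepsilon$ can be avoided. Let $\mathcal H_1$ and $\mathcal C_1$ consist of the last $r$ columns of $\mathcal H$ and $\mathcal C$. They are nonsingular by Lemma 1 a) with $\xi=0$. Put

$$\mathcal V_1:=(\mathcal C_1\mathcal H_1^T)^{-1},\qquad S:=Q+\mathrm{He}\{\mathcal H^T\mathcal V_1\mathcal C\}.$$

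The added quadratic form vanishes on $\ker\mathcal H$ and $\ker\mathcal C$, and it equals $2z^Tz$ on $\ker E$. Under (9), this $S$ therefore has the three sign properties used in (10)–(12). Consequently,

$$\mathcal V=\mathcal V_1-(\mathcal CS^{-1}\mathcal H^T)^{-1}$$

solves (7). Thus one rational function of the plant, the two gains, and $P\succ0$ yields a multiplier whenever a multiplier exists.

**Example 1.** Take $A=B=C=P=1$, $N=2$, and

$$\mathcal F_{\rm SF}=\begin{bmatrix}-1&0\\0&0\end{bmatrix},\qquad \mathcal F_{\rm SOF}=\begin{bmatrix}0&0\\-1&0\end{bmatrix}.$$

The null spaces of $\mathcal H$ and $\mathcal C$ are spanned by $(1,0,-1,0)$ and $(1,1,0,-1)$, respectively. Both vectors satisfy $z^TQz=-1$, so any $\varepsilon\in(0,1/3)$ is admissible. For $\varepsilon=1/4$, formula (11) gives

$$\mathcal V=-\frac1{12}\begin{bmatrix}17&12&15\\13&15&12\\14&12&15\end{bmatrix},\qquad Q+\mathrm{He}\{\mathcal H^T\mathcal V\mathcal C\}=-\frac1{12}\begin{bmatrix}12&-3&3&3\\-3&18&-1&12\\3&-1&6&1\\3&12&1&18\end{bmatrix}.$$

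Strict diagonal dominance confirms (7).
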